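\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{cor}{Corollary}
\newcommand{\s}{\mathbf{s}}
\newcommand{\Rs}{\mathcal{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ec}{\mathrm{ec}}
\newcommand{\ct}{\mathrm{ct}}
\newcommand{\Dth}{D^*_{\rm th}}
\newcommand{\Dct}{D^*_{\rm ct}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Partial Assembly of a Random Genome:\\ Graph Distortion versus Missing Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The logarithm of the number of Eulerian cycles in an assembly graph was proposed as a measure of the information that the reads leave missing. We ask whether this distortion, for the best graph, really equals the missing information. We consider a uniformly random circular genome of length $n$, sampled by $\theta n\ln 4$ error-free reads of length $\alpha\log_4 n$, with $\alpha>1$ and a fixed failure probability below $1/2$. Let $\beta=(1-\theta\alpha)/(1-\theta)$ if $\theta\alpha<1$, and $\beta=0$ otherwise. We show that the number of missing bits, defined by list decoding, grows with exponent $\max\{\beta,2-\alpha\}$. The optimal distortion grows with exponent $\max\{\min\{1,(1+\theta)\beta\},2-\alpha\}$, both among graphs that carry a correct walk for each read and among arbitrary graphs that are also charged for their number of contigs. For such graphs the distortion can therefore exceed the missing information by a power of $n$.
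\end{abstract}

\section{Introduction}

Shotgun sequencing can fail to determine a genome for two reasons: the genome has repeats that no read spans, or the reads leave parts of it poorly covered. Lander and Waterman \cite{LW} quantified the second obstacle. For a uniformly random genome of length $n$, Motahari, Bresler and Tse \cite{MBT} proved that perfect assembly becomes possible once the read length exceeds $2\log_4 n$ and the coverage depth exceeds $\ln n$, to first order. Conditions for a given genome were obtained in \cite{BBT}.

When perfect assembly is impossible, assemblers return a graph. Shomorony, Kamath, Xia, Courtade and Tse \cite{SKXCT} measured the distortion of this graph by the logarithm of its number of Eulerian cycles, and interpreted it as the information still needed to finish the assembly. The interpretation is exact for the $L$-mer graph when all substrings of length $L$ are observed with their multiplicities. For randomly sampled reads, their guarantees assume that the genome is covered, and their benchmark does not depend on the number of reads.

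This leaves open whether the two quantities agree at finite coverage. The missing information is a property of the reads: it is the logarithm of the shortest list that is likely to contain the genome. A graph is a special kind of list, because the choices that it offers at different places can be combined. \emph{Does it cost anything to present a partial assembly as a graph?}

We answer this for a uniformly random genome, with linearly many error-free reads of length $\alpha\log_4 n$, $\alpha>1$. We find the exact polynomial order of the missing information. We also find that of the optimal distortion, under either of two conventions: the graph comes with a correct walk for each read, or the graph is arbitrary but its number of contigs is added to its distortion. The orders differ on a large part of the parameter space. For example, reads of length $2.5\log_4 n$ at half the Lander--Waterman depth leave about $n^{1/2}$ coverage gaps and $n^{5/8}$ missing bits, while the optimal distortion is about $n^{3/4}$.

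The closest information-theoretic result is the capacity of the shotgun sequencing channel, due to Ravi, Vahid and Shomorony \cite{RVS}. It concerns constant coverage depth, where a constant fraction of the information is missing, and does not resolve the sublinear quantities studied here. We borrow from it the idea of searching over all statistically plausible ways of merging the reads. Luria and Weinberger \cite{LuW} found the optimal error in detecting the overlap of a single pair of reads. On the graph side, Bankevich \cite{Bank} showed that, in a deterministic model without coverage gaps, a graph can represent exactly the chromosomes consistent with the reads. Rahman and Medvedev \cite{RM} showed that low coverage can make the contigs of a de Bruijn graph incorrect, even with error-free reads. Our converse quantifies the cost of avoiding such errors, whatever algorithm is used.

\section{Problem Setting}

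The genome $\s$ is a uniformly random string over $\Sigma=\{\mathsf A,\mathsf C,\mathsf G,\mathsf T\}$, indexed by $\mathbb Z_n$. The starts $\pi(1),\dots,\pi(N)\in\mathbb Z_n$ are uniform and independent of each other and of $\s$. Read $i$ is $\s[\pi(i):\pi(i)+L-1]$. The assembler sees the vector $\Rs$ of reads and knows all parameters, including $n$. We fix $\alpha>1$ and $\theta>0$ and set
\[
L=\lceil\alpha\log_4 n\rceil,\qquad N=\lceil\lambda n\rceil,\qquad \lambda=\theta\ln4 .
\]
The coverage depth is $NL/n\sim\theta\alpha\ln n$, so the Lander--Waterman threshold is $\theta\alpha=1$.

For a length $\ell$ we write $\bar\ell=\ell/\log_4 n$. A given set of $\ell$ positions contains no start with probability at most $e^{-\lambda\ell}=n^{-\theta\bar\ell}$. Unmarked logarithms are binary, ``whp'' means with probability $1-o(1)$, and $n$ is always large.

\subsection{Layouts and Junctions}

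A \emph{layout} is a pair $x=(\s,\pi)$. All layouts are equally likely. Order the reads cyclically by their starts, breaking ties by index. Two successive reads form a \emph{junction} $(a,b)$. Its \emph{position} is $\pi(a)$, its \emph{spacing} is the distance from $\pi(a)$ to $\pi(b)$, and its \emph{overlap} is $L$ minus the spacing.

Two distinct positions begin the same word of length $\ell\le 3L$ with probability $4^{-\ell}$. Hence whp no word of length $3L$ occurs twice in $\s$. We then call $\s$ \emph{repeat-free}.

\section{Missing Information and Distortion}

We recall the metric of \cite{SKXCT}. A \emph{sequence graph} $G$ is a directed multigraph whose edges are labeled by letters. (Edges labeled by $k$-mers are allowed in \cite{SKXCT}. We keep only the first letter, which changes neither the cycles nor the circular strings they spell.) The graph is \emph{sufficient} if some closed walk $c_\s$ spells $\s$ and uses every edge. Let $G[\s]$ be $G$ with each edge repeated as often as $c_\s$ uses it. The distortion of a sufficient graph is
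\[
D(G,\s)=\log\ec(G[\s]),
\]
where $\ec$ counts Eulerian cycles without distinguishing copies of an edge. If there are several choices of $c_\s$, the assembler is granted the best one. The benchmark in \cite{SKXCT} is $D_L(\s)$, the distortion of the graph $B_L(\s)$ whose edges are the $L$-mers of $\s$ and whose nodes are its $(L-1)$-mers.

The \emph{contigs} of $G$ are its maximal non-branching paths, and $\ct(G)$ is their number. If $G$ is a cycle, we treat one of its nodes as branching.

\begin{definition}
A \emph{threading} of $G$ assigns to each read $i$ a walk $W_i$ of $L$ edges that spells it. The threading is \emph{correct} if $G$ is sufficient and $c_\s$ can be chosen to follow $W_i$ from time $\pi(i)$, for every $i$. The distortion of a threaded graph is computed with such a $c_\s$.
\end{definition}

Graphs built by gluing the reads letter by letter come with a threading. An example is the algorithm of \cite{SKXCT} with $k=1$, whose cycle $c_\s$ is meant to follow the paths of the reads.

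\begin{definition}
Fix $\epsilon\in(0,1/2)$. Each of the following is the least positive integer for which some function of $\Rs$ succeeds with probability at least $1-\epsilon$.
\begin{itemize}
\item $H^*$: output a list of at most $2^{H^*}$ circular strings that contains $\s$.
\item $\Dth$: output a correctly threaded graph with $D(G,\s)\le\Dth$.
\item $\Dct$: output any sufficient graph with $D(G,\s)+\ct(G)\le\Dct$.
\end{itemize}
\end{definition}

Thus $H^*$ is the number of extra bits needed to identify $\s$. Randomized assemblers do no better, since their randomness can be fixed.

\section{An Optimal Assembler and Its Guarantees}

Let
\[
\beta=\frac{1-\theta\alpha}{1-\theta}\ \text{ if }\theta\alpha<1,\qquad \beta=0\ \text{ otherwise.}
\]
Since $\alpha>1$, we have $0\le\beta<1$.

\begin{theorem}\label{thm:list}
For a uniformly random genome and fixed $\alpha>1$, $\theta>0$ and $\epsilon\in(0,1/2)$, we have $H^*=n^{h+o(1)}$, where
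\[
h=\max\{\beta,\ 2-\alpha\}.
\]
\end{theorem}

\begin{theorem}\label{thm:graph}
Under the same assumptions, $\Dth$ and $\Dct$ are both $n^{d+o(1)}$, where
\[
d=\max\bigl\{\min\{1,(1+\theta)\beta\},\ 2-\alpha\bigr\}.
\]
\end{theorem}

The exponents have a simple heuristic explanation. About $n^{1-\theta\alpha+\theta t}$ junctions have overlap $t\log_4 n$. For $t<\beta$ they outnumber the $n^t$ possible overlap words, so they can be reconnected in many ways. This gives $n^\beta$ loose ends, and about as many missing bits. Among the $n^{2\beta}$ pairs of loose ends, a few overlap by chance in almost $2\beta\log_4 n$ letters, if the reads are that long. These false junctions hide among $n^{1-\theta\alpha+2\theta\beta}=n^{(1+\theta)\beta}$ true junctions of the same overlap. A list pays $O(\log n)$ bits to name each false one. A graph has to leave all the candidates open, and pays for each of them.

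Both exponents are attained by the following procedure. It uses a threshold $q$ slightly above $\beta\log_4 n$. A junction is \emph{strong} if its overlap is at least $q$, and \emph{weak} otherwise. The procedure also uses a class of \emph{typical} layouts, defined in Section~\ref{sec:typ}, in which no small configuration of repeats and empty intervals is unexpectedly frequent.

\medskip
\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Find the set $\T(\Rs)$ of typical layouts whose reads are $\Rs$. Their genomes form the output list.
\item Call $(a,b)$ \emph{firm} if $b\neq1$ and it is a strong junction, with the same spacing, in every layout of $\T(\Rs)$. Merge the reads along firm junctions into \emph{chains}.
\item Create a hub node with four loops, one for each letter. Trim $L$ letters from both ends of the string of each chain. Attach what remains, if anything, as a cycle through the hub.
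\item Thread each read along the cycle of its chain, using the loops for its trimmed letters.
\end{enumerate}
\medskip

Algorithm 1 is an exhaustive search, and we make no claim about efficient computation. For graphs that are neither threaded nor charged for contigs, Theorem~\ref{thm:graph} gives only the upper bound $n^{d+o(1)}$. We do not determine the optimum in that larger class.

\section{Distortion as a Function of Coverage}

Comparing the two formulas gives the following.

\begin{cor}
We have $d>h$ if and only if $\theta\alpha<1$ and $(1+\theta)\beta>2-\alpha$. In particular:
\begin{enumerate}[label=(\alph*)]
\item If $\alpha\ge2$, then $d>h$ whenever $\theta\alpha<1$.
\item If $1<\alpha<2$, then $h=2-\alpha$ exactly when $\theta\ge1/2$, and $d=2-\alpha$ exactly when $\theta\ge\theta_c$. Here $\theta_c\in(1/2,1/\alpha)$ is the positive root of $\alpha\theta^2+(2\alpha-3)\theta=\alpha-1$.
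\end{enumerate}
\end{cor}

In case (b), $D_L(\s)=n^{2-\alpha+o(1)}$ whp (Section~\ref{sec:conv1}). A list therefore reaches the exponent of the benchmark of \cite{SKXCT} with $n\ln2$ reads, whatever the value of $\alpha\in(1,2)$. A graph needs more reads, but it too reaches this exponent while polynomially many coverage gaps remain. Some values of the exponents are shown below.

\begin{center}
\begin{tabular}{cccccc}
\toprule
$\alpha$ & $\theta$ & gaps, $1-\theta\alpha$ & benchmark, $(2-\alpha)^+$ & lists, $h$ & graphs, $d$\\
\midrule
$3/2$ & $1/5$ & $7/10$ & $1/2$ & $7/8$ & $1$\\
$3/2$ & $1/2$ & $1/4$ & $1/2$ & $1/2$ & $3/4$\\
$3/2$ & $3/5$ & $1/10$ & $1/2$ & $1/2$ & $1/2$\\
$5/2$ & $1/5$ & $1/2$ & $0$ & $5/8$ & $3/4$\\
$5/2$ & $1/3$ & $1/6$ & $0$ & $1/4$ & $1/3$\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs of Main Results}

We prove achievability in three steps. We define typical layouts, show that two typical layouts with the same reads differ only in small groups of reads, and count these groups. We then prove the two converses.

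\subsection{Typical Layouts}\label{sec:typ}

Assume for now that $\theta\alpha<1$, so that $\theta<1$. Fix $\kappa\in(\beta,1)$ and put
\[
q=\lceil\kappa\log_4n\rceil,\quad \eta=(1-\theta)(\kappa-\beta),\quad C_0=\lceil2+3/\eta\rceil,\quad C=C_0^2\lceil3/\kappa\rceil .
\]
Fix also $\delta\in(0,\eta/2)$. The overlap $t$ of a strong junction satisfies
\begin{equation}\label{eq:cost}
\theta(\alpha-\bar t)+\bar t\ \ge\ \theta(\alpha-\kappa)+\kappa\ =\ 1+\eta .
\end{equation}

\begin{definition}
A \emph{pattern} $P$ consists of:
\begin{itemize}
\item $v$ abstract intervals, called \emph{spans}, of length at most $\ln^7n$, where $1\le v\le C$. The \emph{window} of a span extends it by $L-1$ positions to the right.
\item At most $C$ disjoint subintervals of the spans, called \emph{holes}, of total length $\gamma$.
\item At most $C$ \emph{matches}. Each pairs off, in order, the positions of two equally long subintervals of windows.
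\item A choice of $w$ \emph{marked} ends among the $2v$ ends of the spans.
\end{itemize}
The matches form a graph on the disjoint union of the windows. Its \emph{rank} $\rho$ is the number of vertices minus the number of components. The \emph{exponent} of $P$ is
\[
e(P)=v-\theta\bar\gamma-\bar\rho-(1-\kappa)w .
\]
An \emph{occurrence} of $P$ in a layout places the spans in $\mathbb Z_n$, at mutual distances greater than $L-q$, so that matched positions carry equal letters and no read starts in a hole or in the $L-q$ positions beyond a marked end.
\end{definition}

A layout is \emph{typical} if:
\begin{enumerate}[label=(T\arabic*),leftmargin=10mm]
\item every pattern $P$ has at most $n^{e(P)+\delta}$ occurrences;
\item at most $\ln^2n$ reads start in any interval of length $2L$, and every spacing is at most $\ln^2n$.
\end{enumerate}
In particular, a pattern that occurs in a typical layout has $e(P)\ge-\delta$. A one-point span with one marked end shows that a typical layout has at most $n^{\kappa+\delta}$ weak junctions.

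\begin{lemma}\label{lem:typ}
A random layout is typical whp.
\end{lemma}

\begin{proof}
(T2) follows from binomial tail bounds. There are $(\log n)^{O(1)}$ patterns. By Markov's inequality, it suffices to show that each has at most $n^{e(P)+o(1)}$ occurrences in expectation.

Call two cyclically successive spans \emph{close} if their distance is at most $2L$. There are $n^{v-j+o(1)}$ placements with $j$ close pairs. At each marked end, use only the nearest $\ell_0=\lfloor\theta^{-1}(1-\kappa)\log_4n\rfloor$ empty positions. This is allowed because $\ell_0\le L-q$ by \eqref{eq:cost}. Two such intervals can meet only between a close pair, so at least $\gamma+(w-j)\ell_0$ positions must contain no start.

The windows of a close pair share fewer than $q$ positions, and other successive windows are disjoint. After placement the matches therefore have rank at least $\rho-jq$. The placement is thus an occurrence with probability at most
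\[
e^{-\lambda(\gamma+(w-j)\ell_0)}\,4^{-(\rho-jq)}=n^{e(P)-v+j+o(1)} .
\]
Summing over placements proves the claim.
\end{proof}

\subsection{Comparing Two Typical Layouts}

Fix typical layouts $x$ and $y$ with the same reads. Let $\Gamma$ be the multigraph on the read indices whose edges are the strong junctions of $x$ and of $y$. We call these \emph{$x$-edges} and \emph{$y$-edges}. An edge is \emph{common} if it is a junction of both layouts with the same spacing, and \emph{disputed} otherwise.

Let $M=\lfloor\ln^5n\rfloor$, and let $U$ be a connected set in $\Gamma$ with $|U|\le3M$. List $U$ in its cyclic order in $x$, and break the list wherever successive starts are more than $L-q$ apart. This gives $v_x$ groups, the \emph{$x$-clusters}. The intervals from the first to the last start of each cluster will serve as spans. Define the $v_y$ $y$-clusters in the same way.

An $x$-edge inside $U$ with overlap $t$ has two consequences. In $x$, it lies within a cluster and gives a hole of length $(L-t-1)^+$. In $y$, it gives a match of length $t$ between the end of one read and the beginning of another. The same holds for $y$-edges with the roles reversed.

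Since $U$ is connected, we can choose a set $A$ of $x$-edges inside $U$ forming a spanning tree on the $y$-clusters, and a set $B$ of $y$-edges inside $U$ forming a spanning tree on the $x$-clusters. Let $P_x$ be the pattern on the $x$-clusters with holes from $A$ and matches from $B$, and define $P_y$ symmetrically. Matches along a tree create no cycle of positions, so their rank is the sum of their lengths. Writing $t$ for the overlap of an edge,
\begin{equation}\label{eq:trees}
\begin{aligned}
e(P_x)&\le v_x-\theta\sum_A(\alpha-\bar t)-\sum_B\bar t+o(1),\\
e(P_y)&\le v_y-\theta\sum_B(\alpha-\bar t)-\sum_A\bar t+o(1).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:local}
For every such $U$:
\begin{enumerate}[label=(\alph*)]
\item $v_x+v_y\le C_0$.
\item There is $z:U\to\mathbb Z$ such that every edge $(a,b)$ inside $U$ has spacing $z(b)-z(a)$.
\item If $|U|\le M$, then $U$ contains $O(\ln^2n)$ disputed edges.
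\end{enumerate}
\end{lemma}

\begin{proof}
(a) Grow $U$ one read at a time, keeping it connected. Each step raises $v_x+v_y$ by at most $2$, so it suffices to exclude $C_0<v_x+v_y\le C_0+2$. In that range $P_x$ and $P_y$ respect the size limit $C$, and they occur in $x$ and $y$. Adding the inequalities \eqref{eq:trees} and using \eqref{eq:cost},
\[
-2\delta\le v_x+v_y-(1+\eta)(v_x+v_y-2)+o(1)\le-1+o(1),
\]
which is false.

(b) Suppose there is no such $z$. Translate the $x$-clusters along $\mathbb Z$ so that every edge of $B$ has its own spacing. This assigns a coordinate to every position of every window. All $x$-edges then have the right spacing, so some $y$-edge inside $U$ does not. Let its overlap be $t$.

The matches from $B$ pair positions with equal coordinates. The additional match pairs coordinate $c$ with $c+\Delta$, for a fixed $\Delta\ne0$ and $t$ values of $c$. These pairs form a forest on $\mathbb Z$, so they raise the rank by $t$. We may therefore add this edge to $B$, and symmetrically an edge to $A$, and \eqref{eq:trees} still holds. Now $-2\delta\le-\eta(v_x+v_y)+o(1)$, which is false.

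(c) Call an $x$-edge $(a,b)$ \emph{wrong} if, in $y$, the displacement from $a$ to $b$ differs from its spacing. Define wrong $y$-edges symmetrically. Let $U'$ consist of $U$ and the successors of its reads along edges of $\Gamma$. It is connected, and $|U'|\le3M$.

Suppose $U'$ contains more than $C_1\ln^2n$ wrong $x$-edges, where $C_1=\lceil2(C_0+1)/\kappa\rceil$. By (T2), some $C_1$ of them have first reads that are pairwise disjoint in $y$. Their matches pair each of at least $C_1q$ positions with a different position, so they have rank at least $C_1q/2$. On the $y$-clusters of $U'$ this gives a pattern of exponent at most $C_0-C_1\kappa/2\le-1$, which cannot occur. By symmetry, $U'$ contains $O(\ln^2n)$ wrong edges in all.

It remains to show that the first read of a disputed edge is the first read of a wrong edge. Let $(a,b)$ be, say, a disputed $x$-edge that is not wrong. Then the successor $b'$ of $a$ in $y$ lies strictly between $a$ and $b$ in the order of $y$, and $(a,b')$ is strong. If $(a,b')$ were not wrong, $b'$ would lie between $a$ and $b$ in $x$ too, since ties are broken in the same way. This is impossible.
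\end{proof}

A \emph{piece} is a maximal run of reads joined by common edges. It is \emph{short} if its first and last starts are at most $L-q$ apart, and \emph{long} otherwise. A long piece has at least three reads. Delete from $\Gamma$ the edges of all long pieces. A remaining component that contains a disputed edge is a \emph{tangle}. A tangle is \emph{open} if one of its reads belongs to a weak junction of $x$ or $y$, and \emph{closed} otherwise.

\begin{lemma}\label{lem:tangle}
A tangle $U$ has fewer than $M$ reads. Its $x$-clusters give the spans of an occurrence in $x$ of a pattern $P$ with
\[
e(P)\le\begin{cases}(1+\theta)\kappa+\delta&\text{if $U$ is open,}\\ \max\{\kappa,2-\alpha\}+\delta&\text{if $U$ is closed.}\end{cases}
\]
\end{lemma}

\begin{proof}
Suppose the tangle has a connected part with $M$ reads. By Lemma~\ref{lem:local}(c), deleting its disputed edges leaves $O(\ln^2n)$ components. Each is a single read or lies in a short piece, so by (T2) it has at most $\ln^2n$ reads. This gives $M=O(\ln^4n)$, which is false.

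Let $a\in U$ have a strong outgoing junction in $x$. If that edge was not deleted, the successor of $a$ is in the same $x$-cluster. Otherwise $a$ is the first read of a long piece, because interior reads of long pieces are isolated after the deletion. In that case $a$ is last in both its $x$-cluster and its $y$-cluster. The same reasoning applies to incoming junctions and to $y$.

Hence clusters are runs of successive reads, and each cluster end adjoins either a weak junction or a long piece. The ends of the second kind are the same in $x$ and in $y$. If $w_x$ and $w_y$ count the ends of the first kind, then
\begin{equation}\label{eq:ends}
2v_x-w_x=2v_y-w_y .
\end{equation}

\emph{Open case.} Here $w_x+w_y$ is positive, and even by \eqref{eq:ends}. Mark these ends in $P_x$ and $P_y$. This subtracts $(1-\kappa)w_x$ and $(1-\kappa)w_y$ from the bounds \eqref{eq:trees}. Consider $e(P_x)+\theta e(P_y)$. By \eqref{eq:cost}, each of the $v_y-1$ edges of $A$ subtracts
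\[
\theta\alpha\ \ge\ \theta+(1-\theta)(1-\kappa),
\]
and each of the $v_x-1$ edges of $B$ subtracts
\[
\bar t+\theta^2(\alpha-\bar t)\ \ge\ \kappa+\theta(1-\kappa)\ =\ 1-(1-\theta)(1-\kappa).
\]
Therefore, using \eqref{eq:ends},
\begin{align*}
e(P_x)+\theta e(P_y)&\le1+\theta+(1-\kappa)\bigl[(1-\theta)(v_x-v_y)-w_x-\theta w_y\bigr]+o(1)\\
&=(1+\theta)\Bigl[1-(1-\kappa)\frac{w_x+w_y}2\Bigr]+o(1)\ \le\ (1+\theta)\kappa+o(1).
\end{align*}
Since $e(P_y)\ge-\delta$ and $\theta<1$, we can take $P=P_x$.

\emph{Closed case.} Now $v_x=v_y=v$, and the $x$-clusters and $y$-clusters have the same set of first reads and the same set of last reads. Take $z$ from Lemma~\ref{lem:local}(b). If $v=1$, both layouts order $U$ by $z$ and then by index, so no edge is disputed. Thus $v\ge2$.

Let $\rho_x$ be the rank of the matches given in $x$ by \emph{all} $y$-edges inside $U$, and define $\rho_y$ symmetrically. We claim that $\rho_x=\rho_y$. The total window length is the sum over clusters of $z(\text{last})-z(\text{first})+L$, so it is the same in both layouts. The number of components is also the same. In either layout it is the number of classes obtained from the $|U|L$ letter slots of the reads by identifying them along all edges inside $U$.

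The $x$-edges inside $U$ form a connected digraph on the $y$-clusters. Each $y$-cluster has exactly one read with no outgoing such edge and one with no incoming such edge. So this digraph is Eulerian and has no bridge. Let $f$ be a non-loop edge of least overlap $t_f$, and choose the tree $A$ to avoid $f$.

Let $P$ be the pattern on the $x$-clusters with holes from $A\cup\{f\}$ and matches from all $y$-edges inside $U$. Since $\rho_x=\rho_y\ge\sum_At$,
\[
e(P)\le v-\sum_A\bigl[\theta(\alpha-\bar t)+\bar t\bigr]-\theta(\alpha-\bar t_f)+o(1)\le2-2\theta(\alpha-\bar t_f)-\bar t_f+o(1).
\]
In the second step we applied \eqref{eq:cost} to $v-2$ edges of $A$, and $t\ge t_f$ to the remaining one. The last expression is linear in $\bar t_f$. It equals $\kappa-2\eta$ at $\bar t_f=\kappa$ and $2-\alpha$ at $\bar t_f=\alpha$, which gives the stated bound.

Finally, we check that $P$ needs at most $C$ matches. All matches pair positions with equal $z$-coordinates. Those within one cluster are thus trivial, and those between two given clusters can be merged into disjoint matches of length at least $q$. Fewer than $\lceil3/\kappa\rceil$ of these remain, since otherwise a two-span pattern of exponent at most $-1$ would occur. By Lemma~\ref{lem:local}(a), the total is at most $C$.
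\end{proof}

\subsection{Achievability in Theorems \ref{thm:list} and \ref{thm:graph}}

By Lemma~\ref{lem:typ}, we may assume that the true layout $x$ is typical. By (T1) and (T2), for any $\xi$, at most $n^{\xi+\delta+o(1)}$ reads start in spans of occurrences in $x$ of patterns with exponent at most $\xi$.

\emph{The list.} Let $y\in\T(\Rs)$. There are $O(n^{\kappa+\delta})$ open tangles, since each meets a weak junction. Lemma~\ref{lem:tangle} bounds their sizes, and also the number of reads in closed tangles. So all but $n^{\max\{\kappa,2-\alpha\}+2\delta+o(1)}$ junctions of $y$ are common edges. Given $x$, the layout $y$ is determined up to rotation by these exceptional junctions, their spacings, and the uncovered letters inside them. By (T2) each takes $O(\ln^2n)$ bits to describe. Letting $\kappa\downarrow\beta$, and with it $\delta\to0$, gives $H^*\le n^{h+o(1)}$.

\emph{The graph.} A junction of $x$ that is not firm enters read $1$, or is weak, or lies in a tangle for some $y\in\T(\Rs)$. The occurrences provided by Lemma~\ref{lem:tangle} are all occurrences in $x$, whatever $y$ is. Hence the number $K$ of chains satisfies
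\[
K\le\min\bigl\{N,\ n^{\max\{(1+\theta)\kappa,\,2-\alpha\}+2\delta+o(1)}\bigr\}.
\]
Each chain is a run of successive reads of $x$. After trimming, it occupies positions covered by no read of another chain. Let $c_\s$ follow the cycle of the chain at these positions, and the loops at all others. This walk agrees with the threading. It uses every edge if read $1$, which is trimmed entirely, contains all four letters. That holds whp.

By (T2) the walk visits the hub at most $T=K(L+\ln^2n+1)$ times. An Eulerian cycle is an ordering of the excursions from the hub, so $D(G,\s)\le T\log T$. Also $\ct(G)\le K+4$. Letting $\kappa\downarrow\beta$ gives $\Dth,\Dct\le n^{d+o(1)}$.

If $\theta\alpha\ge1$, keep all the reads but define typicality with some $\theta'<1/\alpha$ in place of $\theta$. Lemma~\ref{lem:typ} remains true, since (T2) holds at any fixed read density and empty intervals only become less likely. The rest of the argument uses only typicality. Letting $\theta'\uparrow1/\alpha$ gives the bounds with $\beta=0$. \qed

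\subsection{Converse in Theorem \ref{thm:list}}\label{sec:conv1}

If whp the posterior probability $\Pr(\s\mid\Rs)$ of the true genome is at most $2^{-T}$, then a list of $2^H$ circular strings succeeds with probability at most $n2^{H-T}+o(1)$. It therefore suffices to bound this posterior. We use the counting bounds of Section~\ref{sec:best}.

By inclusion--exclusion, the probability that $j=O(1)$ given positions are starts and $\ell=O(\log n)$ other given positions are not is
\begin{equation}\label{eq:occ}
(1+o(1))(1-e^{-\lambda})^je^{-\lambda\ell},
\end{equation}
uniformly in the positions. For $0\le t<L$, the expected number of junctions of overlap $t$ is thus $(1+o(1))\mu_t$, where
\[
\mu_t=n(1-e^{-\lambda})^2e^{-\lambda(L-t-1)}=n^{1-\theta\alpha+\theta\bar t+o(1)} .
\]

\emph{The exponent $2-\alpha$.} Let $\alpha<2$. We use the classical ambiguity caused by interleaved repeats \cite{Ukk,ABCS}. A \emph{grid point} is a multiple $p\in[0,n-3L]$ of $3L$ such that $p-1$ and $p$ are both starts. By \eqref{eq:occ} and Chebyshev's inequality, whp each half of the genome has $\Theta(n/L)$ grid points. Given $\pi$, their $L$-mers are independent and uniform. Two grid points in opposite halves are \emph{twins} if they share an $L$-mer that no third grid point has.

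Equalities between these $L$-mers are pairwise independent, and the expected number of equal triples is negligible compared with that of equal pairs. So whp there are $j=n^{2-\alpha-o(1)}$ pairs of twins. They appear in the order $1,\dots,j,\tau(1),\dots,\tau(j)$, where $\tau$ is a uniform permutation by exchangeability. For odd $i$, the events that $i$ precedes $i+1$ in $\tau$ are independent and have probability $1/2$. So whp at least $j/5$ of them occur.

Twins are visits to the same node of $B_L(\s)$. By Lemma~\ref{lem:cut}(b), at least $2^{j/5}/n$ strings have the same $L$-mer composition as $\s$. They all have the same posterior, so $H^*\ge n^{2-\alpha-o(1)}$.

This also bounds $D_L(\s)$ from below. A matching upper bound holds because whp only $n^{2-\alpha+o(1)}$ positions begin a repeated $(L-1)$-mer, and an Eulerian cycle is an ordering of the segments between them.

\emph{The exponent $\beta$.} We may assume $\beta>\max\{0,2-\alpha\}$. Take $q=\lfloor\kappa\log_4n\rfloor$, now with $\kappa<\beta$, so close to $\beta$ that $1-\theta\alpha+\theta\kappa>\max\{\kappa,2-\alpha\}$. By \eqref{eq:occ} and Chebyshev's inequality, whp at least $\mu_q/2$ junctions have overlap $q$.

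Cut the cyclic list of reads at these junctions. View each block as an arc from its first $q$-mer to its last $q$-mer. Distinct Eulerian circuits of this digraph give distinct layouts with reads $\Rs$. By \eqref{eq:deg}, there are at least $2^{\mu_q/2-2\cdot4^q}$ of them.

At most $n^Z$ layouts with reads $\Rs$ have genome $\s$, where $Z$ counts the reads whose word occurs more than once in $\s$. Since $\E Z\le Nn4^{-L}$, whp $Z\log n=o(\mu_q)$. Hence $\Pr(\s\mid\Rs)\le2^{-\mu_q/3}$ whp. Letting $\kappa\uparrow\beta$ completes the proof. \qed

\subsection{Converse in Theorem \ref{thm:graph}}

Both parts of the proof couple two layouts that have the same reads, each of them nearly uniform. The assembler returns the same graph for both. It succeeds on both with probability at least $1-2\epsilon-o(1)$, which is bounded away from zero.

\emph{The exponent $2-\alpha$.} Let $\alpha<2$. Edge multiplicities are constant along contigs. A graph is thus sufficient with $D(G,\s)+\ct(G)\le D$ for at most $n^D2^D$ circular strings of length $n$. So $H^*=O(\Dct\log n)$, and Theorem~\ref{thm:list} gives the bound for $\Dct$.

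For $\Dth$, take every pair of twins $p<p'$ and exchange the reads starting at $p$ with those starting at $p'$. This is an involution on layouts that preserves $\Rs$. Suppose the threading is correct before and after the exchange. Then the walks of the reads from both $p$ and $p'$ begin at the second node of the walk of a read starting at $p-1$. So $c_\s$ visits the same node at times $p$ and $p'$, for all twins. Lemma~\ref{lem:cut}(b) gives $\Dth\ge n^{2-\alpha-o(1)}$.

\emph{The exponent $\min\{1,(1+\theta)\beta\}$.} Let $\theta\alpha<1$ and fix $0<\kappa<\min\{\beta,\alpha/2\}$. Since $1-\theta\alpha+\theta\kappa>\kappa$, there is an even $m\ge2$ with
\[
1-\theta\alpha+\theta\kappa(1-1/m)>\kappa(1+1/m).
\]
Put $\sigma=\lfloor(\kappa/m)\log_4n\rfloor$ and $q=m\sigma$. Then $2q<L$, and
\begin{equation}\label{eq:rich}
L\,4^{q+\sigma}=o(\mu_t)\qquad\text{for }t\in\{q-\sigma,\,q,\,2q\}.
\end{equation}

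We construct a switching, in the sense used for random regular graphs \cite{Wor}, that turns one true junction of overlap $2q$ into a chance overlap. Indices are taken modulo $m+1$. For a word $u$ of length $2q$, let $u_i=u[i\sigma+1:i\sigma+q]$ for $0\le i\le m$.

\begin{definition}
A \emph{forward site} consists of junctions $(a_i,b_i)$, $0\le i\le m$, such that:
\begin{itemize}
\item they appear in the cyclic order $m,m-1,\dots,0$, and in each \emph{block} of reads from $b_i$ to $a_{i-1}$ the first and last starts are at least $3L$ apart;
\item $(a_0,b_0)$ has overlap $2q$, with overlap word $u$;
\item for $1\le i\le m$, $(a_i,b_i)$ has overlap $q-\sigma$, read $a_i$ ends with $u_{i-1}$, and read $b_i$ begins with $u_i$.
\end{itemize}
Its \emph{center} is the position of $(a_0,b_0)$. To \emph{switch} it, reconnect the blocks by the junctions $(a_{i+1},b_i)$, each with overlap word $u_i$.
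\end{definition}

Each block keeps its letters, including the uncovered ones. The junction $(a_{i+1},b_i)$ is followed by $(a_{i-1},b_{i-2})$, and $m+1$ is odd, so the result is a single circle. Its length is $n$, because $2q+m(q-\sigma)=(m+1)q$. Switching therefore gives a layout with the same reads, defined up to rotation.

A \emph{backward site} consists of junctions $(a_{i+1},b_i)$ of overlap $q$, in the cyclic order $i,i-2,i-4,\dots$, with the same condition on the blocks between them, such that:
\begin{itemize}
\item the last $2q$ letters of $a_0$ and the first $2q$ letters of $b_0$ form the same word $u$;
\item for $1\le i\le m-1$, the overlap word of $(a_{i+1},b_i)$ is $u_i$.
\end{itemize}
The overlap words for $i=0$ and $i=m$ are then $u_0$ and $u_m$, so the switch can be undone. Thus, modulo rotation, switching is a bijection from layouts with a chosen forward site to layouts with a chosen backward site.

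\begin{lemma}\label{lem:switch}
Choose a pair consisting of a layout $x$ and a forward site uniformly among all such pairs. Let $y$ be the switched layout, rotated uniformly at random. Then $x$ and $y$ are each within $o(1)$ of uniform in total variation. Moreover, for any sets $S(x)\subset\mathbb Z_n$ with $\max_x|S(x)|=o(\mu_{2q})$, the center lies in $S(x)$ with probability $o(1)$.
\end{lemma}

\begin{proof}
Let $F$ and $F'$ count the forward and backward sites of a uniform layout. The densities of $x$ and $y$ with respect to the uniform law are $F/\E F$ and $F'/\E F'$. For the first claim it suffices to show that each count has variance negligible compared with its squared mean. We treat both together.

A site is specified by the positions $p_0,\dots,p_m$ of its junctions, whose overlaps $t_i$ are prescribed. There are $\Theta(n^{m+1})$ tuples with the required order and separation. All other conditions concern the disjoint \emph{regions} $[p_i,p_i+2L)$. By \eqref{eq:occ}, a tuple is a site with probability
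\[
(1+o(1))\,4^{-(m+1)q}\prod_i(\mu_{t_i}/n).
\]
Indeed, the conditions on letters form a star: each equates a segment in one region with a segment in the region containing $a_0$. In a forward site there are $m$ conditions of length $q+\sigma$. In a backward site there are $m-1$ of length $q$ and one, the \emph{long} condition, of length $2q$.

Condition on one tuple being a site, and consider a second tuple. Let $I$ index those of its regions that meet a region of the first. For a given $I$ there are $O(n^{m+1-|I|}L^{|I|})$ such tuples. Drop the conditions on starts in the regions of $I$. Drop each condition on letters whose leaf region is in $I$, except that the long condition is dropped only if both of its regions are in $I$. The dropped length is at most $(q+\sigma)|I|$.

Each remaining condition involves fresh letters, if the long one is exposed first. So the tuples with this $I$ contribute to the conditional mean at most
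\[
O\Bigl(\prod_{i\in I}L\,4^{q+\sigma}/\mu_{t_i}\Bigr)
\]
times the unconditional mean. By \eqref{eq:rich} this factor is $o(1)$ for $I\ne\emptyset$. For $I=\emptyset$ the factor is $1+o(1)$ by \eqref{eq:occ}. This proves the first claim.

Let $F_p$ count the forward sites with center $p$. Repeat the calculation for pairs of tuples with the same center. The index $0$ now contributes a factor $O(1/\mu_{2q})$, because its position is fixed and its region is not a leaf. Hence $\E\sum_pF_p^2=O((\E F)^2/\mu_{2q})$. By Cauchy--Schwarz, the center lies in $S(x)$ with probability
\[
\frac{\E\sum_{p\in S(x)}F_p}{\E F}=O\Bigl(\sqrt{\max_x|S(x)|/\mu_{2q}}\Bigr)=o(1).\qedhere
\]
\end{proof}

Suppose that an assembler succeeds with probability at least $1-\epsilon$ with a bound $D$, where $1\le D\le\mu_{2q}n^{-\xi}$ for a fixed $\xi>0$. Take $x$ and $y$ from Lemma~\ref{lem:switch}. With probability bounded away from zero, the assembler succeeds on both and both genomes are repeat-free. Fix a witnessing cycle for each successful layout, and call these $c_x$ and $c_y$. In each of the two settings we show that, outside an event of probability $o(1)$, the center $p_0$ then lies in a set $S(x)$ of size $o(\mu_{2q})$. Taking $S(x)$ empty for all other $x$, this contradicts Lemma~\ref{lem:switch}.

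\textbf{Threaded graphs.} For each junction $(a,b)$ of $x$ with overlap $q-\sigma$, take the node reached by $W_b$ after $q$ edges. Let $V$ be the set of these nodes. By Markov's inequality, whp $|V|\le\mu_{q-\sigma}\ln n=\mu_{2q}n^{-\Omega(1)}$.

Let $S(x)$ be the set of $p$ for which $c_x$ is in $V$ at time $p+L$. We can select $\Omega(|S(x)|/L)$ of these times that are pairwise at least $3L$ apart. Lemma~\ref{lem:cut}(a) then gives
\[
|S(x)|=O\bigl(L(D+|V|+\log n)\bigr)=o(\mu_{2q}).
\]
In $y$, the junction $(a_0,b_m)$ has overlap $q$. Since the threading is correct for $y$, the last node of $W_{a_0}$ is the node reached by $W_{b_m}$ after $q$ edges. That node is in $V$, so $p_0\in S(x)$.

\textbf{Graphs charged for contigs.} We first show that $G$ has almost $n$ edges. Ignoring isolated nodes, a sufficient graph with at most $D$ contigs and $E$ edges can be specified in $n^{O(D)}4^E$ ways. Each such graph is a success for at most $n^{D+1}2^D$ genomes. So only $o(4^n)$ genomes have a successful graph with $E\le n-D\ln^2n$.

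Thus whp $E>n-D\ln^2n$. The cycle $c_x$ then consists of at most $D+D\ln^2n$ traversals of contigs, since each repeated traversal uses one of the $n-E$ spare steps. Let $S(x)$ be the set of $p$ for which the time interval $[p-3L,p+4L)$ does not lie within one traversal. Then $|S(x)|=O(LD\ln^2n)=o(\mu_{2q})$.

Suppose $p_0\notin S(x)$. The word of $x$ on $[p_0-3L,p_0+4L)$ is then spelled within a contig. The cycle $c_y$ traverses every contig, so this word occurs in the genome of $y$. Its first $3L$ letters belong to the block ending with $a_0$, and its last $3L$ letters belong to the block beginning with $b_0$. Since the genome of $y$ is repeat-free, they occur nowhere else. So in $y$ the read $b_0$ still starts $L-2q\ge1$ positions after $a_0$. But the successor of $a_0$ in $y$ starts $L-q$ positions after it. This is a contradiction, and $p_0\in S(x)$.

We conclude that $\Dth$ and $\Dct$ are at least $\mu_{2q}n^{-o(1)}=n^{1-\theta\alpha+2\theta\kappa-o(1)}$. As $\kappa\uparrow\min\{\beta,\alpha/2\}$, this exponent tends to $\min\{(1+\theta)\beta,1\}$. \qed

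\subsection{Counting Eulerian Cycles}\label{sec:best}

The BEST theorem \cite{BEST} states that a connected Eulerian digraph with distinguishable arcs has $t_r\prod_v(d_{\rm out}(v)-1)!$ Eulerian circuits, where $t_r$ is the number of spanning arborescences directed towards any fixed root $r$. Since $t_r\ge1$ and $(k-1)!\ge2^{k-2}$ for $k\ge1$, such a digraph with $j$ arcs and $v$ nodes has at least
\begin{equation}\label{eq:deg}
2^{\,j-2v}
\end{equation}
Eulerian circuits.

\begin{lemma}\label{lem:cut}
Let $G$ be sufficient for a repeat-free $\s$, and cut $c_\s$ at times that are pairwise at least $3L$ apart.
\begin{enumerate}[label=(\alph*)]
\item If there are $j$ cuts, located at $v$ nodes, then the Eulerian cycles of $G[\s]$ spell at least $2^{j-2v}/n$ circular strings.
\item Suppose the cuts can be labeled, in order, $1,\dots,j,\tau(1),\dots,\tau(j)$ for a permutation $\tau$, with equal labels at equal nodes. If $i$ precedes $i+1$ in $\tau$ for $k$ values of $i$, then the Eulerian cycles spell at least $2^k/n$ circular strings.
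\end{enumerate}
\end{lemma}

\begin{proof}
Form a digraph whose arcs are the segments between cuts. Its nodes are the $v$ nodes in (a), and the labels in (b). Each of its Eulerian circuits gives an Eulerian cycle of $G[\s]$. The first $3L$ letters of a segment identify it, so distinct circuits, started at a fixed arc, spell distinct linear strings. At most $n$ of these are rotations of one another. Part (a) now follows from \eqref{eq:deg}.

For (b), take $\tau(j)$ as the root. Every other label $i$ may choose the arc leaving its second occurrence. If $i$ precedes $i+1$ in $\tau$, it may instead choose the arc leaving its first occurrence. All these arcs move forward in the order $\tau$, so every choice is an arborescence. There are at least $2^k$ choices.
\end{proof}

\begin{thebibliography}{99}
\bibitem{LW} E.~S. Lander and M.~S. Waterman, ``Genomic mapping by fingerprinting random clones: a mathematical analysis,'' \emph{Genomics}, vol.~2, 1988.
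\bibitem{MBT} A.~Motahari, G.~Bresler, and D.~Tse, ``Information theory of DNA shotgun sequencing,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013. arXiv:1203.6233.
\bibitem{BBT} G.~Bresler, M.~Bresler, and D.~Tse, ``Optimal assembly for high throughput shotgun sequencing,'' \emph{BMC Bioinformatics}, vol.~14, 2013. arXiv:1301.0068.
\bibitem{SKXCT} I.~Shomorony, G.~M. Kamath, F.~Xia, T.~A. Courtade, and D.~N. Tse, ``Partial DNA assembly: a rate-distortion perspective,'' arXiv:1605.01941, 2016.
\bibitem{RVS} A.~N. Ravi, A.~Vahid, and I.~Shomorony, ``Coded shotgun sequencing,'' arXiv:2110.02868, 2021.
\bibitem{LuW} N.~Luria and N.~Weinberger, ``Optimal overlap detection of shotgun reads,'' arXiv:2502.13813, 2025.
\bibitem{Bank} A.~Bankevich, ``Supregraph: enabling information-optimal assembly graph representation of a read set,'' arXiv:2604.21951, 2026.
\bibitem{RM} A.~Rahman and P.~Medvedev, ``Assembler artifacts include misassembly because of unsafe unitigs and underassembly because of bidirected graphs,'' \emph{Genome Research}, vol.~32, pp.~1746--1753, 2022.
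\bibitem{Ukk} E.~Ukkonen, ``Approximate string-matching with $q$-grams and maximal matches,'' \emph{Theoretical Computer Science}, vol.~92, 1992.
\bibitem{ABCS} R.~Arratia, B.~Bollob\'as, D.~Coppersmith, and G.~B. Sorkin, ``Euler circuits and DNA sequencing by hybridization,'' \emph{Discrete Applied Mathematics}, vol.~104, 2000.
\bibitem{Wor} N.~C. Wormald, ``Models of random regular graphs,'' in \emph{Surveys in Combinatorics}, Cambridge University Press, 1999.
\bibitem{BEST} T.~van Aardenne-Ehrenfest and N.~G. de~Bruijn, ``Circuits and trees in oriented linear graphs,'' \emph{Simon Stevin}, vol.~28, 1951.
\end{thebibliography}

\end{document}
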